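\documentclass[10pt, a4paper]{article}
\usepackage{amsfonts, amsthm, amsmath, amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\oX}{\overline{X}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of Strong and Weak Convergence\\ of the Free Euler-Maruyama Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives short proofs of the two convergence theorems of Schl\"uchtermann and Wibmer for the free Euler-Maruyama method (fEMM). We consider a self-adjoint solution of a free stochastic differential equation on a bounded time interval, and self-adjoint adapted iterates. Strong order $\frac12$ is proved for coefficients which are locally Lipschitz in $L_2(\varphi)$. Weak order $1$ is proved for coefficients and test functions in the Wiener class $W_2(\R)$. Both orders come from one elementary inequality in Hilbert space. The weak estimate compares two step sizes and uses a single integration by parts. Neither proof needs an It\^o formula or a separate a priori bound for the iterates.
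\end{abstract}

{\small
\noindent\textbf{Keywords } free stochastic differential equations, Euler-Maruyama method, strong convergence, weak convergence

\noindent\textbf{AMS Codes } 46L54, 60H35, 65C30}

\section{Introduction}

Diffusions of Hermitian random matrices lead, as the dimension tends to infinity, to free stochastic differential equations (fSDEs)
\begin{equation}\label{eq:fsde}
 dX_t=a(X_t)dt+\sum_{j=1}^q b^j(X_t)dW_tc^j(X_t).
\end{equation}
Here $X_t$ lies in a von Neumann algebra with trace $\varphi$, and $W$ is a free Brownian motion. The underlying calculus is developed in \cite{BS98}. For existence of solutions see \cite{Kargin}, \cite{WY1}, \cite{JKN}, and for the passage from matrices to \eqref{eq:fsde} see \cite{WY2}.

An Euler scheme for a special fSDE appears in \cite{BS01}. Schl\"uchtermann and Wibmer \cite{SW} introduced the general free Euler-Maruyama method (fEMM). Their main result has two parts: strong order $\frac12$ for coefficients which are Lipschitz in $L_2(\varphi)$ \cite[Theorem 6.1]{SW}, and weak order $1$ for coefficients in $W_3(\R)$ and test functions in $W_2(\R)$ \cite[Theorem 6.3]{SW}. All our references to \cite{SW} concern the preprint of October 2022; later versions were not consulted.

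The strong proof in \cite{SW} is a Gronwall argument. It takes for granted that the iterates are bounded uniformly in the step size, although the noise coefficient may grow quadratically. Niu, Wei, Yin and Zeng \cite{NWYZ} prove such a bound and the strong order for theta methods, by way of a short-time a priori estimate and several local error lemmas. Methods of Milstein type are studied in \cite{WS}. The weak argument in \cite{SW} derives a functional It\^o formula, iterates it, estimates the error of one step by $O(\Delta t^2)$, and refers to the commutative theory \cite{MT} for the global error. We know of no other treatment of the weak order.

Our aim is to prove both parts, under weaker hypotheses, from a single inequality (Lemma~\ref{lem:step}). Applied to the error itself, it gives the strong order, and the same induction bounds the iterates. For the weak order we interpolate between one step of size $2h$ and two steps of size $h$. After one integration by parts, the derivative along this interpolation is described by a linear recursion, to which the inequality applies again. This comparison involves only finitely many semicircular elements and no stochastic integral. It also takes the place of the one-step estimate \cite[Theorem 6.2]{SW}, which fails for some test functions in $W_2(\R)$, as we show by an example.

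Several ideas are borrowed. The strong proof is a shortened form of Milstein's mean-square argument \cite{MT}, used in the free setting in \cite{NWYZ}. Transporting errors by backward functions is classical \cite{TT}, and integration by parts is the basis of the weak error analysis in \cite{CKL}. The formula we use is the Schwinger-Dyson relation of a semicircular element \cite{V98}. Differentiating operator functions by Fourier transform is standard \cite{BS98}, \cite{ACDS}, and is combined with interpolation in \cite{Parraud}. Our recursion imitates the transformation rule for second order tangent vectors \cite{Emery}. The contribution of this paper is the way these ideas are combined in Section~\ref{sec:weak}.

Sections~\ref{sec:calc} and \ref{sec:femm} recall the setting and the method. Section~\ref{sec:deriv} provides two lemmas on operator functions. The convergence theorems are proved in Section~\ref{sec:main}, and Section~\ref{sec:example} contains the example.

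\section{Free Stochastic Calculus}\label{sec:calc}

This section lists the facts which the convergence proofs take from the literature.

\subsection{Free Probability Theory}

Let $\A$ be a von Neumann algebra with a faithful normal tracial state $\varphi$ and self-adjoint part $\A^{sa}$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the norm of the Hilbert space $L_2(\varphi)$, whose inner product is $\varphi(X^*Y)$. The von Neumann algebra generated by given elements is denoted by $W^*(\cdots)$. Semicircular elements are always centered. We use the following facts, see \cite[Chapter 2]{VDN}.
\begin{enumerate}
\item Freeness is associative, and the joint distribution of free subalgebras is determined by their individual distributions.
\item If $Z$ is semicircular with variance $h$ and free from a subalgebra $\B$, then $\|Z\|=2\sqrt h$ and
\begin{equation}\label{eq:moments}
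 \varphi(AZB)=0,\qquad \varphi(AZBZ)=h\,\varphi(A)\varphi(B)\qquad(A,B\in\B).
\end{equation}
\item If $Z,Z'$ are free semicircular elements of variance $h$, then so are $Z\cos\theta+Z'\sin\theta$ and $Z'\cos\theta-Z\sin\theta$.
\end{enumerate}

\subsection{Free Brownian Motion and Stochastic Integration}

Let $(\A_t)_{t\ge0}$ be an increasing family of von Neumann subalgebras. A free Brownian motion consists of elements $W_t\in\A_t^{sa}$ such that $W_0=0$ and, for $s<t$, the increment $W_t-W_s$ is semicircular with variance $t-s$ and free from $\A_s$. For adapted $L_2(\varphi)$-continuous processes $A,B$ the stochastic integral satisfies \cite[Section 3]{BS98}
\begin{equation}\label{eq:isometry}
 \int_s^tA_\tau dW_\tau B_\tau\perp\A_s,\qquad
 \Big\|\int_s^tA_\tau dW_\tau B_\tau\Big\|_2^2=\int_s^t\|A_\tau\|_2^2\|B_\tau\|_2^2\,d\tau .
\end{equation}

\section{The Equation (fSDE) and the Method (fEMM)}\label{sec:femm}

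Let the coefficients $a,b^j,c^j:\A^{sa}\to\A$ map each $\A_t^{sa}$ into $\A_t$, and put
\[
 \sigma_Y(Z)=\sum_{j=1}^q b^j(Y)Zc^j(Y).
\]
We fix $T>0$ and a solution $X_t\in\A_t^{sa}$, $0\le t\le T$, of the integral form of \eqref{eq:fsde}. Being a sum of indefinite integrals, it is continuous, hence bounded, in $L_2(\varphi)$.

\begin{definition}[fEMM, \cite{SW}]
The iterates with step size $h$ are given by $\oX_0^h=X_0$ and
\begin{equation}\label{eq:femm}
 \oX^h_{k+1}=\oX^h_k+h\,a(\oX^h_k)+\sigma_{\oX^h_k}\big(W_{(k+1)h}-W_{kh}\big).
\end{equation}
For $\Delta t=T/L$ with $L\in\N$ we write $t_k=k\Delta t$ and $\oX_k=\oX_k^{\Delta t}$.
\end{definition}

As in \cite{SW}, the iterates are assumed to be self-adjoint. This is automatic if
\begin{equation}\label{eq:sa}
 a(Y),\ \sigma_Y(Z)\in\A^{sa}\qquad\text{for all }Y,Z\in\A^{sa}.
\end{equation}

\section{Derivatives of Operator Functions}\label{sec:deriv}

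This section is needed only for the weak order. The class $W_n(\R)$ consists of the functions $g$ such that $g,g',\dots,g^{(n)}$ are Fourier transforms of finite measures. Equivalently,
\[
 g(x)=\int_\R e^{i\xi x}d\nu_g(\xi),\qquad \|g\|_{W_n}=\int_\R(1+|\xi|)^n\,d|\nu_g|(\xi)<\infty .
\]
Such functions act on $\A^{sa}$ by functional calculus.

\begin{definition}
An element of $\A$, a linear map of $Z\in\A$, or a bilinear map of $Z,Z'\in\A$ is \emph{elementary over} $\A_t$ if it is a finite sum of integrals of products of the respective form
\[
 A,\qquad AZB,\qquad AZPZ'B\ \text{ or }\ AZ'PZB .
\]
The integrals are taken against finite complex measures, and the factors $A,B,P\in\A_t$ are bounded continuous functions of the integration variable. The \emph{size} $|\cdot|$ of such a representation is obtained by omitting $Z,Z'$ and replacing each factor by its norm and each measure by its total variation.
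\end{definition}

Products and compositions of these objects, as long as they are linear or bilinear, are again elementary, and size is submultiplicative. For linear $u$ and bilinear $K$ we have
\begin{equation}\label{eq:holder}
 \|u(Z)\|_2\le|u|\,\|Z\|_2,\qquad \|K[Z,Z']\|_2\le|K|\,\|Z\|\,\|Z'\|_2 .
\end{equation}
Exchanging $A$ and $B$ in $u$ gives a map $u^\top$ of the same size. It is characterized by $\varphi(u(Z)Z')=\varphi(Zu^\top(Z'))$. Hence $(uv)^\top=v^\top u^\top$, where $uv$ denotes composition. Derivatives of maps on $\A^{sa}$ are always extended complex linearly to directions in $\A$.

\begin{lemma}\label{lem:duhamel}
For $g\in W_2(\R)$ the map $Y\mapsto g(Y)$ on $\A^{sa}$ is Lipschitz in $\|\cdot\|_2$ and twice continuously Fr\'echet differentiable in $\|\cdot\|$. If $Y\in\A_t^{sa}$, then $g(Y)$, $Dg(Y)$ and $D^2g(Y)$ are elementary over $\A_t$, of size at most $\|g\|_{W_2}$.
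\end{lemma}

\begin{proof}
Differentiating $\theta\mapsto e^{i\theta\xi Y'}e^{i(1-\theta)\xi Y}$ gives Duhamel's formula
\[
 e^{i\xi Y'}-e^{i\xi Y}=i\xi\int_0^1e^{i\theta\xi Y'}(Y'-Y)e^{i(1-\theta)\xi Y}d\theta .
\]
The exponentials are unitary. So $Y\mapsto e^{i\xi Y}$ has Lipschitz constant $|\xi|$ and an elementary derivative of size $|\xi|$. Differentiating the two exponentials in that derivative gives an elementary second derivative of size $\xi^2$. Now integrate against $\nu_g$ and use dominated convergence.
\end{proof}

From now on $S=W_{T+1}-W_T$. It is semicircular with variance $1$ and free from $\A_T$.

\begin{lemma}\label{lem:S}
Let $u,v$ be linear and $K$ bilinear, all elementary over $\A_T$, and let $Q=\varphi\circ K$. Then
\begin{align}
 Q[u(S),v(S)]&=Q[S,vu^\top(S)],\label{eq:move}\\
 \|vu(S)\|_2&\le|u|\,\|v(S)\|_2 .\label{eq:right}
\end{align}
\end{lemma}

\begin{proof}
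By linearity and the trace property it suffices to check \eqref{eq:move} for $Q[Z,Z']=\varphi(PZP'Z')$, $u(Z)=AZB$ and $v(Z)=A'ZB'$. By \eqref{eq:moments} both sides then equal $\varphi(B'PA)\varphi(BP'A')$.

Likewise the inner product of $ASB$ and $A'SB'$ is $\varphi(A^*A')\varphi(B^*B')$, which is also that of $BSA$ and $B'SA'$. Hence $\|v^\top(S)\|_2=\|v(S)\|_2$ for every $v$, and
$\|vu(S)\|_2=\|u^\top v^\top(S)\|_2\le|u|\,\|v(S)\|_2$.
\end{proof}

\section{Convergence Results}\label{sec:main}

Both orders of convergence rest on the following inequality, used first with $\varepsilon=\sqrt h$ and then with $\varepsilon=h$.

\begin{lemma}\label{lem:step}
Let $0<h\le T$ and $\kappa,\varepsilon>0$. Let $z,m,r$ be vectors in a Hilbert space with
\begin{equation}\label{eq:step}
 m\perp z,\qquad\|m\|\le\kappa\sqrt h\,(\|z\|+\varepsilon),\qquad\|r\|\le\kappa h\,(\|z\|+\varepsilon).
\end{equation}
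Then $\|z+m+r\|^2+\varepsilon^2\le e^{\gamma h}(\|z\|^2+\varepsilon^2)$, where $\gamma=4\kappa+4\kappa^2(1+T)$.
\end{lemma}

\begin{proof}
We have
\[
 \|z+m+r\|^2-\|z\|^2=2\operatorname{Re}\langle z,r\rangle+\|m+r\|^2
 \le\tfrac12\gamma h(\|z\|+\varepsilon)^2\le\gamma h(\|z\|^2+\varepsilon^2).\qedhere
\]
\end{proof}

\subsection{Strong convergence of fEMM}

\begin{theorem}\label{thm:strong}
In the setting of Section~\ref{sec:femm}, let $a,b^j,c^j$ be Lipschitz in $\|\cdot\|_2$ on every $\|\cdot\|_2$-bounded subset of $\A^{sa}$. Then there is a constant $C$ independent of $\Delta t$ such that
\[
 \varphi\big(|X_{t_k}-\oX_k|\big)\le\|X_{t_k}-\oX_k\|_2\le C\sqrt{\Delta t}\qquad(0\le k\le L).
\]
\end{theorem}

\begin{proof}
The first inequality is Cauchy-Schwarz. Put $h=\Delta t$ and $z_k=X_{t_k}-\oX_k$. On the ball $\|Y\|_2\le1+\sup_t\|X_t\|_2$ the coefficients are bounded and Lipschitz in $\|\cdot\|_2$. In particular $\|X_s-X_t\|_2\le C_0\sqrt{|s-t|}$ by \eqref{eq:isometry}. We have $z_{k+1}=z_k+m+r$, where
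\begin{align*}
 r&=\int_{t_k}^{t_{k+1}}\big(a(X_s)-a(\oX_k)\big)ds,\\
 m&=\sum_j\int_{t_k}^{t_{k+1}}\Big\{\big(b^j(X_s)-b^j(\oX_k)\big)dW_sc^j(X_s)
   +b^j(\oX_k)dW_s\big(c^j(X_s)-c^j(\oX_k)\big)\Big\}.
\end{align*}
In these integrals $\|X_s-\oX_k\|_2\le\|z_k\|_2+C_0\sqrt h$. If $\|z_k\|_2\le1$, then $\oX_k$ lies in the ball, and \eqref{eq:isometry} gives \eqref{eq:step} with $\varepsilon=\sqrt h$ and $\kappa$ independent of $h$ and $k$. For $h\le e^{-\gamma T}$, Lemma~\ref{lem:step} and induction from $z_0=0$ therefore yield
\[
 \|z_k\|_2^2+h\le e^{\gamma t_k}h\le1\qquad(0\le k\le L).
\]
The finitely many step sizes $T/L>e^{-\gamma T}$ are covered by enlarging $C$.
\end{proof}

\subsection{Weak convergence of fEMM}\label{sec:weak}

We first estimate the effect of halving the step size, and then sum over successive halvings. In this subsection all constants, including those in $O(\cdot)$, depend only on $T$ and the coefficients.

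\begin{theorem}\label{thm:halving}
Let $a,b^j,c^j\in W_2(\R)$ satisfy \eqref{eq:sa}. Then for $f\in W_2(\R)$, $h>0$ and $n\in\N$ with $2nh\le T$,
\[
 \big|\varphi(f(\oX^h_{2n}))-\varphi(f(\oX^{2h}_n))\big|\le C\|f\|_{W_2}\,h .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: Interpolation.} For $0\le k<n$ let $s=2kh$, $\eta=W_{s+h}-W_s$ and $\zeta=W_{s+2h}-W_{s+h}$. The index $k$ is omitted from quantities used within one step. For $Y\in\A^{sa}$ and $\lambda\in[0,1]$ put
\begin{gather}
 Y^+=Y+ha(Y)+\sigma_Y(\eta),\qquad \mu_Y=a(Y^+)-a(Y),\qquad \delta_Y=\sigma_{Y^+}-\sigma_Y,\nonumber\\
 \Phi_k(Y)=Y+h\big(2a(Y)+\lambda\mu_Y\big)+\sigma_Y(\eta)+(\sigma_Y+\lambda\delta_Y)(\zeta).\label{eq:Phi}
\end{gather}
For $\lambda=0$ this is one fEMM step of size $2h$, and for $\lambda=1$ it is two steps of size $h$. Define
\[
 Y_0=X_0,\quad Y_{k+1}=\Phi_k(Y_k),\qquad U_n=\varphi\circ f,\quad U_k=U_{k+1}\circ\Phi_k .
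\]
Write $\sigma,\mu,\delta$ for the values at $Y=Y_k$, and let
\[
 u=\sigma+\lambda\delta,\qquad J=D\Phi_k(Y_k),\qquad K=D^2\Phi_k(Y_k).
\]
We abbreviate $DU_k(Y_k)$ and $D^2U_k(Y_k)$ to $DU_k$ and $D^2U_k$. By Lemma~\ref{lem:duhamel} and the chain and product rules, $J$ and $K$ are elementary over $\A_{s+2h}$, and $D^2U_k$ has the form $Q$ of Lemma~\ref{lem:S}. It suffices to bound, uniformly in $\lambda$,
\begin{equation}\label{eq:dlambda}
 \frac{d}{d\lambda}\varphi(f(Y_n))=\sum_{k=0}^{n-1}DU_{k+1}\big[h\mu+\delta(\zeta)\big].
\end{equation}

\emph{Step 2: Integration by parts.} We have $Y_{k+1}=V+u(\zeta)$, where $V$, $u$ and $\delta$ are elementary over $\A_{s+h}$. Let $\B$ be generated by $\A_{s+h}$ and the increments used in $\Phi_{k+1},\dots,\Phi_{n-1}$. Then $\B,\zeta,S$ are free. Put
\[
 \zeta_\theta=\zeta\cos\theta+\sqrt h\,S\sin\theta,\qquad
 \zeta'_\theta=\sqrt h\,S\cos\theta-\zeta\sin\theta .
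\]
The joint distribution of $\B,\zeta_\theta,\zeta'_\theta$ does not depend on $\theta$. So there is a trace-preserving automorphism of $W^*(\B,\zeta,S)$ which fixes $\B$ and sends $(\zeta_0,\zeta_0')$ to $(\zeta_\theta,\zeta'_\theta)$. It commutes with functional calculus and therefore leaves $U_{k+1}$ invariant. Consequently
\[
 \theta\mapsto DU_{k+1}\big(V+u(\zeta_\theta)\big)\big[\delta(\zeta'_\theta)\big]
\]
is constant. Differentiating at $\theta=0$ and using \eqref{eq:move} gives
\begin{equation}\label{eq:ibp}
 DU_{k+1}[\delta(\zeta)]=h\,D^2U_{k+1}[u(S),\delta(S)]=h\,D^2U_{k+1}[S,\delta u^\top(S)].
\end{equation}

\emph{Step 3: A recursion for the sum.} For $\alpha\in\A$ and a linear map $\beta$ which is elementary over $\A_T$, let
\[
 \Lambda_k(\alpha,\beta)=DU_k[\alpha]+D^2U_k[S,\beta(S)].
\]
By \eqref{eq:ibp} the $k$-th term of \eqref{eq:dlambda} is $\Lambda_{k+1}(h\mu,h\delta u^\top)$. The chain rule and \eqref{eq:move} give
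\begin{align*}
 \Lambda_k(\alpha,\beta)&=DU_{k+1}\big[J\alpha+K[S,\beta(S)]\big]+D^2U_{k+1}[J(S),J\beta(S)]\\
 &=\Lambda_{k+1}\big(J\alpha+K[S,\beta(S)],\ J\beta J^\top\big).
\end{align*}
Starting from $\alpha_0=0$ and $\beta_0=0$, define
\begin{equation}\label{eq:rec}
 \alpha_{k+1}=J\alpha_k+K[S,\beta_k(S)]+h\mu,\qquad \beta_{k+1}=J\beta_kJ^\top+h\delta u^\top .
\end{equation}
By induction the first $k$ terms of \eqref{eq:dlambda} add up to $\Lambda_k(\alpha_k,\beta_k)$. Also by induction, $\alpha_k\in W^*(\A_{2kh},S)$ and $\beta_k$ is elementary over $\A_{2kh}$. Put
\[
 z_k=(\alpha_k,\beta_k(S))\in L_2(\varphi)\oplus L_2(\varphi).
\]
Since $U_n=\varphi\circ f$ and $\|S\|=2$, Lemma~\ref{lem:duhamel} and \eqref{eq:holder} show that
\begin{equation}\label{eq:final}
 \Big|\frac{d}{d\lambda}\varphi(f(Y_n))\Big|=|\Lambda_n(\alpha_n,\beta_n)|\le3\|f\|_{W_2}\|z_n\| .
\end{equation}

\emph{Step 4: The bound $\|z_n\|=O(h)$.} Let $N=J-\mathrm{id}$. We claim that each of $N,K,\mu,\delta$ is the sum of a \emph{noise part} of size $O(\sqrt h)$ and a remainder of size $O(h)$. Here every product in a noise part either has one factor $\eta$ and all other factors in $\A_s$, or has one factor $\zeta$ and all other factors in $\A_{s+h}$. The arguments $Z,Z'$ are not counted as factors.

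To see this, recall that $\|\eta\|=\|\zeta\|=2\sqrt h$, and let $g$ be any of the coefficients. At $Y=Y_k$, the maps $g(Y)$ and $g(Y^+)$ and their first two derivatives in $Y$ have size $O(1)$. They are elementary over $\A_s$ and $\A_{s+h}$, respectively. Differentiating \eqref{eq:Phi} thus proves the claim for $N$ and $K$, with the last two terms giving the noise parts. For $\mu$ and $\delta$ the claim follows by inserting Taylor's formula
\[
 g(Y_k^+)=g(Y_k)+Dg(Y_k)[\sigma(\eta)]+O(h),
\]
which holds in operator norm.

Now write \eqref{eq:rec} as
\begin{align*}
 \alpha_{k+1}-\alpha_k&=N\alpha_k+K[S,\beta_k(S)]+h\mu,\\
 \beta_{k+1}-\beta_k&=N\beta_k+\beta_kN^\top+h\delta\sigma^\top+\big\{N\beta_kN^\top+\lambda h\,\delta\delta^\top\big\},
\end{align*}
and evaluate the second line at $S$. Each of the six terms outside the braces contains exactly one of $N,K,\mu,\delta$. Let $m$ be the contribution of the noise parts to these six terms, and let $r=z_{k+1}-z_k-m$. By \eqref{eq:holder} and \eqref{eq:right},
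\[
 \|m\|\le\kappa\sqrt h\,(\|z_k\|+h),\qquad\|r\|\le\kappa h\,(\|z_k\|+h)
\]
for a constant $\kappa$. Here the braces contribute at most $|N|^2\|z_k\|+h|\delta|^2$ to $\|r\|$.

The components of $m$ are sums of integrals of products $A\eta B$ with $A,B\in W^*(\A_s,S)$, and of products $A\zeta B$ with $A,B\in W^*(\A_{s+h},S)$. In each case the increment is free from the algebra named, and that algebra contains both components of $z_k$. Hence $m\perp z_k$ by \eqref{eq:moments}. Lemma~\ref{lem:step} with $\varepsilon=h$ gives $\|z_n\|^2\le e^{\gamma T}h^2$. Integrating \eqref{eq:final} over $\lambda\in[0,1]$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:weak}
In the setting of Section~\ref{sec:femm}, let $a,b^j,c^j\in W_2(\R)$. Then there is a constant $C$, depending only on $T$ and the coefficients, such that for all $f\in W_2(\R)$
\[
 \max_{0\le k\le L}\big|\varphi(f(X_{t_k}))-\varphi(f(\oX_k))\big|\le C\|f\|_{W_2}\,\Delta t .
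\]
\end{theorem}

\begin{proof}
Average \eqref{eq:fsde} and \eqref{eq:femm} with their adjoints. Since $X_t$ and $\oX_k$ are self-adjoint, they satisfy the same equations with $a$ replaced by $\operatorname{Re}a$ and $\sigma_Y(Z)$ replaced by
\[
 \tfrac12\sum_j\big(b^j(Y)Zc^j(Y)+\overline{c^j}(Y)Z\overline{b^j}(Y)\big).
\]
So we may assume \eqref{eq:sa}. Fix $k$, and let $F_l$ be the value of $\varphi\circ f$ at the approximation of $X_{t_k}$ with step size $2^{-l}\Delta t$. Theorem~\ref{thm:halving} gives $|F_l-F_{l-1}|\le C\|f\|_{W_2}2^{-l}\Delta t$. By Lemma~\ref{lem:duhamel}, $f$ and the coefficients are Lipschitz in $\|\cdot\|_2$, so Theorem~\ref{thm:strong} gives $F_l\to\varphi(f(X_{t_k}))$. Summing over $l\ge1$ proves the assertion.
\end{proof}

\begin{remark}
Theorem~\ref{thm:strong} contains \cite[Theorem 6.1]{SW}, where the Lipschitz conditions are global. Theorem~\ref{thm:weak} contains \cite[Theorem 6.3]{SW}, because $W_3(\R)\subset W_2(\R)$.
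\end{remark}

\section{Example}\label{sec:example}

We show that the weak error of a single step need not be $O(h^2)$ for $f\in W_2(\R)$, even with smooth coefficients. This is the reason why Step 4 uses orthogonality instead of adding up one-step errors. Nothing above depends on this section.

Take $q=1$, $a=0$, $b(x)=c(x)=1+\sin x$ and $X_0=0$. These coefficients belong to every $W_n(\R)$. They are operator Lipschitz by Duhamel's formula, so a solution exists on some interval $[0,T]$ by \cite[Theorem 3.1]{Kargin}. One step of size $h$ gives $\oX_1^h=W_h$. With errors measured in $\|\cdot\|_2$, the isometry \eqref{eq:isometry} yields first $X_s=O(\sqrt s)$ and then $X_s=W_s+O(s)$. Thus $b(X_s)=1+W_s+O(s)$, and
\[
 X_h=W_h+\int_0^h(W_s\,dW_s+dW_s\,W_s)+O(h^{3/2})=W_h+W_h^2-h+O(h^{3/2}).
\]
The last equality is the It\^o product rule \cite[Theorem 4.1.2]{BS98} for $W_h^2$. Let $Z=W_h/\sqrt h$ and $f_h(x)=h\sin(x/\sqrt h)$. Then $\|f_h\|_{W_2}=(1+\sqrt h)^2$, and Lemma~\ref{lem:duhamel} for the sine function gives
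\[
 \varphi(f_h(X_h))-\varphi(f_h(W_h))=h^{3/2}\varphi\big((Z^2-1)\cos Z\big)+O(h^2).
\]
The coefficient of $h^{3/2}$ does not depend on $h$ and equals $\varphi\big((Z^2-1)(\cos Z-\cos1)\big)$. It is negative, since $Z$ has spectrum $[-2,2]$ and the cosine is strictly decreasing on $[0,2]$. Hence the functionals
\[
 f\mapsto h^{-2}\big(\varphi(f(X_h))-\varphi(f(W_h))\big)
\]
on the Banach space $W_2(\R)$ have unbounded norms as $h\to0$. By the uniform boundedness principle there is a fixed $f\in W_2(\R)$ whose one-step error is not $O(h^2)$. By Theorem~\ref{thm:weak} its global error is nevertheless $O(h)$.

\section{Conclusions}

For self-adjoint solutions and iterates, one Hilbert space inequality yields both convergence orders of fEMM. Applied to the error, it gives strong order $\frac12$ for coefficients which are locally Lipschitz in $L_2(\varphi)$. Applied to the recursion \eqref{eq:rec}, it gives weak order $1$ for coefficients and test functions in $W_2(\R)$. Both results concern the method driven by free Brownian motion. The further error made by passing to matrices of finite size is not treated here.

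\end{document}
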